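# Learned Kernels Extrapolate Every Stationary Gaussian Process on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learning methods such as the Neural Kernel Network are judged by how well they extrapolate, but their universality theorems say only which kernels they can represent. We prove a universality theorem for extrapolation itself. Consider any centered stationary Gaussian process on a grid of fixed dimension, observed in white Gaussian noise of known variance, with signal-to-noise ratio between $1/\kappa$ and $\kappa$. From one sample path on a strip of length $n$ and width $O(m)$ near the target, we fit a kernel by maximizing the marginal likelihood of patches over all kernels. Suppose $n\ge m\,\mathrm{polylog}(n\kappa)/\varepsilon^4$. Then, from any given set of observations within distance $m$ of the target, the learned kernel predicts the latent function with mean squared error at most $1+\varepsilon$ times that of the true kernel on the same observations. Forecast horizons and hole diameters can therefore be nearly linear in $n$, with no mixing, smoothness or spectral assumption. For predicting an unseen noisy value, $\varepsilon^4$ improves to $\varepsilon$, which is optimal for time series up to logarithms. Gaussianity is essential: general stationary time series require order $m^2$ samples.

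## 1. Introduction

A Gaussian process (GP) with the right kernel can continue a seasonal pattern for years or fill a large hole in a texture. With a generic smoothness kernel, its predictions quickly return to the prior mean. For this reason extrapolation has become the standard test of kernel learning. It is the test used for spectral mixture kernels (Wilson & Adams, 2013; Wilson et al., 2014), compositional kernel search (Duvenaud et al., 2013), and the Neural Kernel Network (NKN) of Sun et al. (2018).

Sun et al. prove that NKNs can approximate every stationary kernel, and they show empirically that trained NKNs extrapolate time series and textures. This leaves open the question that connects their two findings. *If a kernel family is universal, can it be trained on a single sample path to extrapolate as well as the true kernel, and how far?*

There are reasons to doubt it. One path need not determine the kernel, as periodic kernels show. The kernel matrix can be so ill-conditioned that small covariance errors ruin a forecast. Finally, the patches of a path overlap. A series of length $n$ contains only about $n/m$ disjoint examples of a forecast with context and horizon of order $m$, while the forecast has order $m$ weights. This count suggests that $m$ cannot exceed $\sqrt n$. Standard online learning bounds give the same limit.

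In this paper, we show that for stationary GPs on a grid the limit is $n$, up to logarithmic factors in $n$ and the signal-to-noise ratio. We maximize the marginal likelihood of patches over all kernels on a patch, a set that wide NKNs with affine primitives approximate. The resulting GP predicts within a factor $1+\varepsilon$ of the GP with the true kernel and the same context of radius $m$ (Theorem 1). When the noise variance is known, this holds for the error on the *latent* function. That error can be far below the noise level when the data contain a strong pattern.

We also determine the sample complexity of predicting the noisy value of a time series, up to logarithms (Theorems 2 and 4). Without Gaussianity the $\sqrt n$ limit is real (Example 1). The main new tool is an inequality that holds for all linear filters at once: with high probability, no filter has much more energy just beyond the training region than inside it (Theorem 3).

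## 2. Background

### 2.1. Gaussian Process Regression on a Grid

Let $f$ be a real centered stationary GP on $\mathbb Z^d$ with kernel $k$. We observe $y=f+\xi$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$. Our only assumption on the kernel is that, for a known $\kappa\ge3$,
$$\sigma^2/\kappa\le k(0)\le\kappa\sigma^2. \tag{1}$$

Write $B_r=\{-r,\dots,r\}^d$. We place the target at the origin and predict it from a fixed *context* $O\subseteq B_m$, where $m\ge1$. In extrapolation, $O$ omits a large neighborhood of the target. The GP with the true kernel has error
$$v=\operatorname{Var}(f_0\mid y_O)=\min_{w\in\mathbb R^O}\ \mathbb E(f_0-w^\top f_O)^2+\sigma^2\|w\|^2 . \tag{2}$$
The minimizer is the vector of weights in the posterior mean.

### 2.2. Filters and Spectra

A *filter* is a finitely supported function $p:\mathbb Z^d\to\mathbb R$. It acts on a field $z$ by $(p\star z)_t=\sum_up_uz_{t+u}$, and its Fourier transform is $\tilde p(\omega)=\sum_up_ue^{iu\cdot\omega}$. By Bochner's theorem there is a measure $\mu$ of mass $k(0)$ on the torus $\mathbb T^d$ such that
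$$\mathbb E(p\star f)_0^2=\int|\tilde p|^2\,d\mu .$$
We allow $\mu$ to have atoms, gaps and singular parts. For a symmetric matrix $X$ we write $X[p]=p^\top Xp$.

### 2.3. Neural Kernel Networks

An NKN forms nonnegative combinations and products of primitive kernels. Suppose the primitives include the affine kernels $(a\cdot x-c)(a\cdot x'-c)$. Then NKN kernels of unrestricted size are dense in the positive semidefinite matrices on any finite set $W$.

To see this, choose $a$ so that the numbers $a\cdot u$, $u\in W$, are distinct, and let $\phi(x)=\delta^{-1}\prod_{u\in W}(a\cdot x-a\cdot u+\delta s_u)$. As $\delta\to0$, we have $\phi(u)\to s_u\prod_{u'\ne u}a\cdot(u-u')$, which is an arbitrary vector. Each $\phi(x)\phi(x')$ is a scaled product of primitives, and sums of such kernels give the claim. We optimize directly over this limiting family.

## 3. Kernel Learning on Patches

In this section, we define the learner and state its guarantees. Constants $C,C_0,c_0$ depend only on $d$. The training data are the values of $y$ on the strip
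$$D=\{-n,\dots,-m-1\}\times\{-5m,\dots,5m\}^{d-1}.$$

### 3.1. Learning

**Patch weights.** Patches have shape $W=B_{2m}$. Set
$$L=\log(n\kappa),\quad J=\lceil20dL\rceil,\quad N=\lfloor n/(2J)\rfloor,\quad\beta=1-1/N,\quad\Delta=6m+1 .$$
Let $g$ be the $J$-fold convolution of the indicator of $B_{\lfloor m/J\rfloor}$, scaled so that $\|g\|_2=1$. Then $\nu=g^2$ is a symmetric probability distribution on $B_m$.

Let $\rho$ be the law of $t-(\Delta+i)e_1$, where $t\sim\nu$ and, independently, $i\in\{0,\dots,JN-1\}$ has probability proportional to $\beta^i$. Thus $\rho$ discounts patches far from the target.

**Optimization.** Draw two independent offsets $j,j'\sim\nu$. For a fixed model noise variance $\tau>0$, let
$$\hat K=\arg\max_{K\succeq0}\ \sum_t\rho_t\log\mathcal N\big(y_{t+j'-j+W}\mid0,\ K+\tau I\big). \tag{3}$$
All these patches lie in $D$ when $n\ge22m$. The matrix $K$ is indexed by $W$ and need not be stationary.

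The objective is strictly concave in $(K+\tau I)^{-1}$. As in probabilistic PCA (Tipping & Bishop, 1999), its maximizer is the positive part $\hat K=(S-\tau I)_+$, where $S$ is the $\rho$-weighted second moment matrix of the patches.

**Prediction.** Place the target at position $j$ of the patch and return the GP posterior mean
$$\hat f=\hat K_{j,\,j+O}\big(\hat K_{j+O,\,j+O}+\tau I\big)^{-1}y_O . \tag{4}$$
Expectations below include the offsets. Averaging (4) over them gives a deterministic predictor whose error is no larger.

**Computational cost.** Forming and diagonalizing $S$ takes $O(nm^{3d-1})$ operations.

### 3.2. Universality

Our main result is that this learner matches every stationary kernel (proof in Appendix E).

**Theorem 1.** *There are constants $C_0,c_0$ with the following property. Let $0<\varepsilon\le1$ and*
$$n\ge C_0\,mL^{9d+6}/\varepsilon^4 .$$
*Set $\alpha=c_0(mL^{d+2}/n)^{1/2}$ and $\tau=(1+3\alpha)\sigma^2$. Then for every stationary kernel satisfying (1) and every $O\subseteq B_m$,*
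$$\mathbb E(\hat f-f_0)^2\le(1+\varepsilon)\operatorname{Var}(f_0\mid y_O).$$

The training data, the context and the target all come from the same sample path.

Test error is often measured against the noisy value $y_0$. In that case fewer samples suffice, and $\sigma^2$ need only be known roughly (proof in Appendix D).

**Theorem 2.** *Let $0<\varepsilon\le1$, $n\ge C_0\,mL^{2d+4}/\varepsilon$ and $\sigma^2/\kappa\le\tau\le\sigma^2/2$. Then for every stationary kernel satisfying (1) and every $O\subseteq B_m\setminus\{0\}$,*
$$\mathbb E(\hat f-y_0)^2\le(1+\varepsilon)\operatorname{Var}(y_0\mid y_O).$$

We cannot prove these theorems by showing that $\hat K$ is close to the true kernel, because in general it is not. Instead we compare the path with itself. For a field $z$ and $s\in\mathbb Z$, define matrices on $W$ by
$$M_s[p]=\sum_t\nu_t\,(p\star z)^2_{t+se_1},\qquad A=\frac1N\sum_{i\ge0}\beta^iM_{-\Delta-i}. \tag{5}$$
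Here $M_0[p]$ is the energy of the filtered field around the target, and $A[p]$ is its discounted energy in the past. The two involve disjoint sets of sites. The next theorem compares them (proof in Appendix B).

**Theorem 3.** *Let $z$ be a centered stationary Gaussian field with variance at most $2\kappa$, and let $n\ge C_0\,mL^{d+3}$. With probability at least $1-C(n\kappa)^{-12d}$, simultaneously for all $p\in\mathbb R^W$ and $-\Delta<s\le0$,*
$$M_s[p]\le CL^{d+2}\big(A[p]+(n\kappa)^{-d-1}\|p\|^2\big).$$

The filters form a space of dimension $(4m+1)^d$, yet the loss is only polylogarithmic. The reason is that the energy of any filter splits over frequency bands of width about $L/m$. Within one band, all filters lie close to a single space of dimension $O(L^d)$.

Theorem 3 also applies to finite stationary NKNs, however they are trained. The residual of GP prediction with a stationary kernel is a filter, and the theorem allows that filter to depend on the data. So the average error over a block of new targets, each with its shifted context, is controlled by the discounted error of the same task on past data. There is no penalty for the size of the network.

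### 3.3. Limits

For time series, the sample size in Theorem 2 is optimal up to logarithms, and so is the dependence on $m$ in Theorem 1 (proof in Appendix F).

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $d=1$ and all $n\ge m\ge1$. For every predictor based on $y_{-n},\dots,y_{-m}$, there is a stationary kernel satisfying (1) with $\kappa=8m$ under which its mean squared errors for $f_0$ and $y_0$ are at least $1+cm/n$ times $\operatorname{Var}(f_0\mid y_{-m})$ and $\operatorname{Var}(y_0\mid y_{-m})$, respectively.*

It is also necessary to limit the context of the true kernel. Suppose that $n$ consecutive values of $f$ are independent and $f_{t+n}=\pm f_t$ for all $t$. The observations $y_{-n},\dots,y_{-1}$ say nothing about the sign. Any learner therefore has error at least $k(0)$ for one of the signs, while the true kernel with context $\{-n\}$ has error below $\sigma^2$.

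Finally, stationarity alone does not suffice (proof in Appendix G).

> **Example 1.** Let $d=1$, $\sigma=1$, $h\ge4000$ and $3h\le n\le h^2/1000$. For every predictor of $f_0$ based on $y_{-n},\dots,y_{-h}$, there is a centered, strictly stationary, non-Gaussian $f$ with $|f_t|\le\sqrt2$ and variance $1/2$ for which the predictor's mean squared error exceeds that of the best linear predictor from $y_{-3h+1},\dots,y_{-h-1}$ by at least $10^{-3}$.

## 4. Related Work

Spectral mixtures, kernel grammars and NKNs provide expressive families, and the evidence for their extrapolation is empirical. Meyer & Musco (2020) bound the cost of tuning spectral mixtures for interpolation with actively chosen samples. Empirical Gaussian processes (Lin et al., 2026) use an unrestricted empirical covariance, learned from many earlier realizations.

The estimator in (3) has familiar relatives. Truncating the spectrum of a patch covariance is the basis of the Tufts–Kumaresan (1982) method and of singular spectrum analysis (Golyandina et al., 2001). The random offsets are a form of cycle spinning (Coifman & Donoho, 1995). Our contribution is the guarantee.

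Classical analyses of prediction with an estimated covariance assume a spectral density with some regularity, and treat one step or a fixed horizon (Bhansali, 1996; Ing & Wei, 2003; Godet, 2007; Espinasse et al., 2010). Siviero et al. (2022) give finite-sample kriging bounds for isotropic fields of bounded correlation range, trained on an independent realization. Biau et al. (2008) prove one-step consistency for all ergodic Gaussian time series.

Reductions to online learning or compression can avoid mixing assumptions (Han et al., 2024). Online least squares has regret proportional to $|O|$, up to logarithms (Azoury & Warmuth, 2001), and the standard reduction for a delay of $h$ steps multiplies this by $h$ (Weinberger & Ordentlich, 2002). This route needs $n\gg h|O|$. Example 1 shows that no argument valid for all stationary sequences can do better when $h\asymp|O|$. For linear state-space models, Qian & Zheng (2025) obtain multi-step regret that is polynomial in the horizon, with system-dependent constants.

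Another line of work estimates signals that have few frequencies or satisfy a short recurrence (Juditsky & Nemirovski, 2009; Chen et al., 2016; Ostrovskii, 2024). It uses short reproducing filters to bound one value of a signal by its average energy. Our Lemma 7 is an analogue for Gaussian paths with arbitrary spectrum. Its proof uses the information gain identity (Srinivas et al., 2010) and the comparison of information gain with effective dimension (Calandriello et al., 2017). Lemma 5 is an elementary time–bandwidth count in the spirit of Landau & Pollak (1962). Lemma 9 begins with the be-the-leader inequality (Kalai & Vempala, 2005).

## 5. Applications

### 5.1. Time Series Extrapolation

Given a series of length $n$, consider the forecast $h$ steps ahead from its last $r$ values. Theorem 1 applies with $m=h+r$. The learned kernel is within $1+\varepsilon$ of the true one as soon as $n\ge C_0(h+r)L^{15}/\varepsilon^4$, so horizon and context enter through their sum.

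This covers every sum and product of RBF, periodic, rational quadratic and cosine kernels satisfying (1), whatever the size of the expression. For a kernel with integer period $b\le r$, we have $v\le\sigma^2/\lfloor r/b\rfloor$, so the guaranteed error can be much smaller than the noise.

### 5.2. Texture Extrapolation

Consider an image with a missing region of diameter at most $m/2$. For a missing pixel, let $O$ contain all observed pixels within sup-distance $m$. Suppose the image contains the corresponding strip $D$, with $n\ge C_0mL^{24}/\varepsilon^4$. Then the pixel is reconstructed within $1+\varepsilon$ of the error of the true kernel on $O$. The shape of the hole is arbitrary.

## 6. Conclusion

We showed that marginal likelihood training on patches extrapolates every stationary GP on a grid, over distances nearly linear in the length of the training region. For prediction from a context of radius $m$, a strip of length $m\,\mathrm{polylog}(n\kappa)$ is almost as useful as knowing the kernel.

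The logarithmic factors are large and unoptimized, so the bounds describe scaling and do not give practical sample sizes. For latent time series, we locate the optimal power of $1/\varepsilon$ only between $1$ and $4$. We do not treat non-stationary ground truth, irregular training inputs, or gradient descent in a particular NKN architecture.

## A. A Small Dictionary for All Filters

This appendix reduces statements about all filters to statements about a small fixed set of filters.

**Conventions for Appendices A–E.** We scale so that $\sigma=1$, and write
$$Z=n\kappa,\qquad\eta=Z^{-d-1},\qquad\eta_0=Z^{-3d-4}.$$
We assume $n\ge C_0mL^{d+3}$ with $C_0$ as large as needed. The other constants do not depend on $C_0$. In particular $|B_{3m}|\le n^d$, $N\ge n/(CL)$ and $e^{-J}\le Z^{-20d}$. An event is *likely* if it fails with probability at most $CZ^{-12d}$. Distances on $\mathbb T^d$ are in the sup norm.

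We use Lemma 1 of Laurent & Massart (2000). For independent standard normals $\gamma_i$, weights $b_i\ge0$ and $q>0$, each of the two inequalities
$$-2\|b\|_2\sqrt q\ \le\ \sum_ib_i(\gamma_i^2-1)\ \le\ 2\|b\|_2\sqrt q+2\|b\|_\infty q \tag{6}$$
fails with probability at most $e^{-q}$.

**Lemma 5.** *For each $\theta\in\mathbb T^d$ there is a subspace $U_\theta\subseteq\mathbb R^W$ of dimension at most $CL^d$ such that $|\tilde p(\omega)|\le e^{-J}|W|^{1/2}\|p\|$ whenever $p\perp U_\theta$ and $\omega$ is within $9J/m$ of $\theta$ or $-\theta$.*

*Proof.* Let $R=140dJ$. Let $U_\theta$ be spanned by the products of $\cos(\theta\cdot u)$ and $\sin(\theta\cdot u)$ with the monomials in $u$ of degree less than $R$. Its dimension is at most $2R^d$.

Write $\omega=\pm\theta+x$ with $\|x\|_\infty\le9J/m$. Then $|u\cdot x|\le18dJ$ on $W$. Expand $e^{iu\cdot x}$ to degree $R-1$. The polynomial part contributes zero to $\tilde p(\omega)$, and the remainder is at most $(18edJ/R)^R\le e^{-R}\le e^{-J}$. Finally, $\|p\|_1\le|W|^{1/2}\|p\|$. ∎

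**Lemma 6.** *There is a deterministic set $\mathcal D$ of filters on $B_{3m}$, each of norm at most $1$, with $\log|\mathcal D|\le CL^{d+1}$ and the following property. For each unit vector $p\in\mathbb R^W$ there are $\psi_1,\dots,\psi_{|B_m|}\in\mathcal D$ such that*
$$\Big|1-\sum_l\|\psi_l\|^2\Big|\le\eta,\qquad\Big|M_s[p]-\sum_l(\psi_l\star z)^2_{se_1}\Big|\le\eta .$$
*The second bound holds for all $s$ and all fields with $|z|\le Z$ on $se_1+B_{3m}$.*

*Proof.* Let $\operatorname{cas}=\cos+\sin$ and $\Theta=\frac{2\pi}{2m+1}B_m$. The Hartley matrix $\big(|B_m|^{-1/2}\operatorname{cas}(\theta\cdot t)\big)_{\theta\in\Theta,\,t\in B_m}$ is orthogonal, because $\operatorname{cas}a\operatorname{cas}b=\cos(a-b)+\sin(a+b)$.

Put $c_\theta(t)=|B_m|^{-1/2}g_t\operatorname{cas}(\theta\cdot t)$, and let $T_\theta p=c_\theta*p$ be the convolution. Orthogonality gives, for every field $z$,
$$M_s[p]=\sum_{\theta\in\Theta}(T_\theta p\star z)^2_{se_1}. \tag{7}$$
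Taking the trace of both sides as quadratic forms in $z$ gives $\|p\|^2=\sum_\theta\|T_\theta p\|^2$. In particular each $T_\theta$ is a contraction.

Let $b=\lfloor m/J\rfloor$, so that $2b+1\ge m/J$. The Fourier transform of the uniform distribution on $\{-b,\dots,b\}$ has modulus at most $\pi/((2b+1)|x|)$ for $|x|\le\pi$. This is at most $1/e$ when $|x|\ge9J/m$. Since $\|g\|_1\le|B_m|^{1/2}$, it follows that $|\tilde c_\theta|\le\sqrt2$ everywhere, and that $|\tilde c_\theta|\le\sqrt2e^{-J}$ at distance at least $9J/m$ from both $\pm\theta$. With Lemma 5, for $p\perp U_\theta$ we get
$$\|T_\theta p\|\le\sup|\tilde c_\theta\tilde p|\le\sqrt2\,e^{-J}|W|^{1/2}\|p\|\le\tfrac12\eta_0\|p\| .$$

For each $\theta$, take an $(\eta_0/2)$-net of the unit ball of $U_\theta$ with at most $(5/\eta_0)^{\dim U_\theta}$ points. Let $\mathcal D$ be the union of the images of these nets under the corresponding maps $T_\theta$. It has the stated size, and for unit $p$ each $T_\theta p$ is within $\eta_0$ of an element of $\mathcal D$.

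Substituting these elements changes (7) by at most $2\eta_0|B_m||B_{3m}|Z^2\le\eta$. It changes $\sum_\theta\|T_\theta p\|^2$ by at most $2\eta_0|B_m|\le\eta$. ∎

## B. Proof of the Uniform Energy Bound

This appendix proves Theorem 3. We start with a single sequence. The failure probability must be exponentially small, even when the sequence has very few degrees of freedom.

**Lemma 7.** *Let $(x_s)$ be a centered stationary Gaussian sequence with variance at most $V_0$. Let $q\ge1$, $\lambda_0>0$ and $\Lambda=1+\log(1+NV_0/\lambda_0)$, and suppose $N\ge16q\Lambda$. With probability at least $1-3e^{-q}$,*
$$x_0^2\le\frac{80q\Lambda}N\Big(\sum_{i=1}^Nx_{-i}^2+2q\lambda_0\Big).$$

*Proof.* Let $x=(x_{-1},\dots,x_{-N})$, and let $\lambda_1,\dots,\lambda_N\le NV_0$ be the eigenvalues of its covariance. Choose the smallest $\lambda\ge\lambda_0$ for which the numbers $b_i=\lambda_i/(\lambda_i+\lambda)$ have sum at most $16q$.

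For $a\ge0$ we have $\log(1+a)\le(1+\log(1+a))\frac a{1+a}$. Hence
$$\Gamma:=\sum_{i=1}^N\log(1+\lambda_i/\lambda)\le16q\Lambda\le N .$$
Let $v_i$ be the conditional variance of $x_0$ given its $i$ predecessors, observed with independent Gaussian noise of variance $\lambda$. Stationarity and the chain rule for determinants give $\Gamma=\sum_{i=0}^{N-1}\log(1+v_i/\lambda)$. The $v_i$ are nonincreasing, so $v_N\le\lambda(e^{\Gamma/N}-1)\le2\lambda\Gamma/N$.

By the variational formula (2), there is therefore a deterministic vector $\phi$ with
$$\|\phi\|^2\le2\Gamma/N,\qquad\mathbb E(x_0-\phi^\top x)^2\le2\lambda\Gamma/N .$$
The Gaussian tail bound gives, with probability at least $1-2e^{-q}$,
$$x_0^2\le2\|\phi\|^2\|x\|^2+2(x_0-\phi^\top x)^2\le\frac{4\Gamma}N\big(\|x\|^2+2q\lambda\big).$$

If $\lambda=\lambda_0$, this proves the lemma. Otherwise $\sum_ib_i=16q$ and $\|b\|_2^2\le16q$. Writing $\|x\|^2=\sum_i\lambda_i\gamma_i^2\ge\lambda\sum_ib_i\gamma_i^2$, we obtain from (6) that $\|x\|^2\ge8q\lambda$ with probability at least $1-e^{-q}$. Then $x_0^2\le5\Gamma\|x\|^2/N$. ∎

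*Proof of Theorem 3.* From now on let $q=\log|\mathcal D|+13dL\le CL^{d+1}$. For $\psi\in\mathcal D$, the sequence $x_s=(\psi\star z)_{se_1}$ is stationary Gaussian with variance at most $2Z^d$. Apply Lemma 7 with $\lambda_0=\eta_0$. Then $\Lambda\le CL$, and $N\ge16q\Lambda$ by our assumption on $n$.

By a union bound, it is likely that for all $\psi\in\mathcal D$ and $-\Delta<s\le0$,
$$x_s^2\le80q\Lambda\Big(\frac1N\sum_{i=1}^Nx_{s-i}^2+\eta_0\Big). \tag{8}$$
It is also likely that $|z|\le Z$ on $B_n$, since the failure probability is at most $2(2n+1)^de^{-Z/4}$.

Work on these two events and fix a unit vector $p$. Let $Q_s=\frac1N\sum_{i\ge0}\beta^iM_{s-i}[p]$. Sum (8) over the filters given by Lemma 6, and use $\beta^{N-1}\ge1/e$. This yields
$$M_s[p]\le P_1(Q_{s-1}+\eta),\qquad P_1=720q\Lambda\le CL^{d+2}.$$
Since $Q_s=\beta Q_{s-1}+M_s[p]/N$, we get $Q_s+\eta\le(1+P_1/N)(Q_{s-1}+\eta)$. Now $Q_{-\Delta}=A[p]$ and $P_1\Delta/N\le1$. Iterating gives $M_s[p]\le eP_1(A[p]+\eta)$. The general case follows by scaling $p$. ∎

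## C. Separating Signal from Noise

This appendix compares the observed patch covariance with that of the latent path.

Superscripts on $M_s$ and $A$ indicate the field. Conditionally on the offsets, translate the field by $j'-j$, which preserves its law. In these coordinates the target is at $j-j'$, and
$$S=\sum_{i=0}^{JN-1}a_iM^y_{-\Delta-i},\qquad a_i=\frac{\beta^i}{N(1-\beta^{JN})}\le\frac2N .$$
Neither $S$ nor $\hat K$ now depends on the offsets.

**Lemma 8.** *For a suitable $c_0$ and $\alpha=c_0(mL^{d+2}/n)^{1/2}$, it is likely that $\|S-A^y\|\le\eta$ and*
$$(1-\alpha)(A^f+I)\preceq S\preceq(1+\alpha)(A^f+I).$$

*Proof.* Define $S^f$ like $S$, with $f$ in place of $y$. The matrix $S-A^y$ is a difference of two positive semidefinite matrices, each with expected trace at most $2\kappa|W|\beta^{JN}\le2Z^de^{-J}$. By Markov's inequality, $\|S-A^y\|\le\eta$ is likely. The same holds for $\|S^f-A^f\|\le\eta$.

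Fix $\psi\in\mathcal D$. Let $x_i$ and $\zeta_i$ be the values of $\psi\star f$ and $\psi\star\xi$ at $-(\Delta+i)e_1$. Each $\zeta_i$ has variance $\|\psi\|^2$, and terms more than $6m$ apart are independent. So the covariance of $(\sqrt{a_i}\,\zeta_i)_i$ has trace $\|\psi\|^2$ and norm at most $\chi\|\psi\|^2$, where $\chi=26m/N$.

Apply (6) to $\sum_ia_i\zeta_i^2$. Conditionally on $f$, the cross term $\sum_ia_ix_i\zeta_i$ is centered Gaussian with variance at most $\chi\|\psi\|^2\sum_ia_ix_i^2$. As $\chi q\le1$, with probability at least $1-4e^{-q}$ we obtain
$$\Big|\sum_ia_i(x_i+\zeta_i)^2-\sum_ia_ix_i^2-\|\psi\|^2\Big|\le6\sqrt{\chi q}\,\Big(\sum_ia_ix_i^2+\|\psi\|^2\Big).$$

It is likely that this holds for all $\psi\in\mathcal D$ and that $|f|,|y|\le Z$ on $B_n$. Summing over the filters of Lemma 6 gives, for every unit $p$,
$$\big|S[p]-A^f[p]-1\big|\le6\sqrt{\chi q}\,(A^f[p]+1)+C\eta .$$
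Finally, $\chi q\le CmL^{d+2}/n$ and $\eta\le1/n$. ∎

We take $C_0$ large enough that $\alpha\le1/8$.

## D. From Training Error to Extrapolation Error

This appendix shows that a small training error implies a small extrapolation error, and deduces Theorem 2.

Fix a field $z$ as in Theorem 3 and a ridge parameter $\lambda\in[\eta,2]$. For $w\in\mathbb R^O$, the residual filter is $r(w)=\delta_j-\sum_{u\in O}w_u\delta_{j+u}\in\mathbb R^W$. Define
$$\ell_s(w)=M_s[r(w)]+\lambda\|w\|^2,\qquad F(w)=A[r(w)]+\lambda\|w\|^2 .$$
Let $w^\circ$ minimize $F$, and put $V=F(w^\circ)$. The number $v_\lambda=\min_w\mathbb E[\ell_0(w)\mid j]$ does not depend on $j$.

**Lemma 9.** *We have $\mathbb EV\le v_\lambda$. If the conclusion of Theorem 3 holds on an event $\mathcal G$, then every random vector $\hat w\in\mathbb R^O$ satisfies*
$$\big(\mathbb E\,1_{\mathcal G}\ell_0(\hat w)\big)^{1/2}\le v_\lambda^{1/2}+\frac{CmL^{2d+4}}n(v_\lambda+\eta)^{1/2}+\Big(CL^{d+2}\,\mathbb E\,1_{\mathcal G}\big(F(\hat w)-V\big)\Big)^{1/2}.$$

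*Proof.* Let $F_s=\frac1N\sum_{i\ge0}\beta^i\ell_{s-i}$, with minimizer $w_s$ and minimum $V_s$. Thus $F=F_{-\Delta}$. The sequence $V_s$ is stationary, and $\mathbb EV_s\le\min_w\mathbb EF_s(w)=v_\lambda$. Moreover,
$$V_0=\beta F_{-1}(w_0)+\ell_0(w_0)/N\ge\beta V_{-1}+\ell_0(w_0)/N .$$
Taking expectations gives
$$\mathbb E\,\ell_0(w_0)\le\mathbb EV\le v_\lambda . \tag{9}$$

The vector $w_0$ uses data around the target. We now show that $w^\circ$, which does not, is close to it. Let $H$ and $H_s$ be the quadratic parts of $F$ and $\ell_s$. Since $\|r(w)\|^2\le2+2\|w\|^2$ and $\lambda\ge\eta$, Theorem 3 gives, on $\mathcal G$ and for $-\Delta<s\le0$,
$$\ell_s\le P(F+\eta),\qquad H_s\le PH,\qquad P=CL^{d+2}.$$

Write $F_0=\beta^\Delta F+G$, where $G=\frac1N\sum_{i=0}^{\Delta-1}\beta^i\ell_{-i}$, and let $\vartheta=P\Delta/N$. Then $G\le\vartheta(F+\eta)$, and its quadratic part satisfies $H_G\le\vartheta H$.

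Put $u=w^\circ-w_0$. We have $\nabla F_0(w_0)=0$ and $\nabla F_0(w^\circ)=\nabla G(w^\circ)$. Using $\beta^\Delta\ge1/2$ and Cauchy–Schwarz,
$$\tfrac12H(u)\le\beta^\Delta H(u)+H_G(u)=\tfrac12\nabla G(w^\circ)^\top u\le\sqrt{G(w^\circ)H_G(u)}\le\vartheta\sqrt{(V+\eta)H(u)} .$$
Hence $H(u)\le4\vartheta^2(V+\eta)$.

The function $\sqrt{\ell_0}$ is the norm of an affine map, and $H(\hat w-w^\circ)=F(\hat w)-V$. So on $\mathcal G$,
$$\sqrt{\ell_0(\hat w)}\le\sqrt{\ell_0(w_0)}+2\vartheta\sqrt{P(V+\eta)}+\sqrt{P(F(\hat w)-V)} .$$
Apply Minkowski's inequality and (9), noting that $\vartheta\sqrt P\le CmL^{2d+4}/n$. ∎

**The risk of the learner.** From now on $\hat w$ is the weight vector in (4). It minimizes $\hat K[r(w)]+\tau\|w\|^2$, and in the coordinates of Appendix C it does not depend on $j'$.

The context $j-j'+O$ lies in $B_{3m}$, whereas all training sites have first coordinate at most $-3m-1$. The context noise is therefore independent of $(f,\hat w)$, given the offsets. Averaging over $j'$ and using the symmetry of $\nu$, the two risks in Theorems 1 and 2 equal, respectively,
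$$\mathbb E\big(M_0^f[r(\hat w)]+\|\hat w\|^2\big)\qquad\text{and}\qquad\mathbb E\,M_0^y[r(\hat w)] . \tag{10}$$

**The exceptional event.** Let $\mathcal G$ be the likely event on which Lemma 8 holds and Theorem 3 holds for both $f$ and $y$. If $w^*$ attains (2), then
$$v=\int|1-\tilde w^*|^2d\mu+\|w^*\|^2\ge\tfrac14Z^{-d}. \tag{11}$$
Indeed, the integral is at least $k(0)/4$ if $\|w^*\|_1\le1/2$. Otherwise $\|w^*\|^2\ge1/(4|O|)$. In particular $\eta\le v$.

Comparing $\hat w$ with $w=0$ gives $\|\hat w\|^2\le\operatorname{tr}S/\tau\le\kappa\operatorname{tr}S$. Both $\operatorname{tr}S$ and $\operatorname{tr}M_0$ have fourth moment at most $CZ^{4d}$. Since $\ell_0(\hat w)\le2(\operatorname{tr}M_0+1)(1+\|\hat w\|^2)$, Hölder's inequality and (11) give
$$\mathbb E\,1_{\mathcal G^c}\ell_0(\hat w)\le CZ^{2d+1}Z^{-6d}\le Cv/n . \tag{12}$$

*Proof of Theorem 2.* Take $z=y$ and $\lambda=\eta$. Since $0\notin O$, we have $\operatorname{Var}(y_0\mid y_O)=v+1$. Since $\|w^*\|^2\le v$, we also have $v_\lambda\le(1+\eta)(v+1)$.

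On $\mathcal G$ we have $S\succeq I/2\succeq\tau I$, so $\hat K+\tau I=S$. Because $\|r(w)\|^2=1+\|w\|^2$, the vector $\hat w$ minimizes $S[r(w)]$. For every $w$,
$$\big|F(w)-S[r(w)]\big|\le2\eta\|r(w)\|^2\le4\eta\,S[r(w)] .$$
Thus $F(\hat w)-V\le16\eta V$ on $\mathcal G$. Combine this with Lemma 9, (10) and (12), and use $\sqrt\eta\le1/n$. The risk is at most
$$\big(1+CmL^{2d+4}/n\big)^2(v+1)+Cv/n .$$
This is at most $(1+\varepsilon)(v+1)$ when $C_0$ is large. ∎

## E. Proof of Universality for the Latent Function

This appendix proves Theorem 1. An error of $\alpha\sigma^2$ could be much larger than $v$, so Lemma 8 alone is not enough. We show that a small $v$ forces a small effective dimension, and that taking the positive part in $\hat K$ makes the estimation error correspondingly small.

**Lemma 10.** *The true kernel matrix $K$ on $W$ satisfies $\operatorname{tr}K(K+I)^{-1}\le CL^dm^dv$.*

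*Proof.* Partition $\mathbb T^d$ into $m^d$ cubes of side $l=2\pi/m$. On an interval of length $l$, a smooth function satisfies $\sup|\phi|\le l^{-1}\int|\phi|+\int|\phi'|$. Apply this in each coordinate, then use Cauchy–Schwarz and Parseval. Since $w^*$ is supported on $B_m$,
$$\sum_{\text{cubes }Q}\sup_Q|\tilde w^*|^2\le C\sum_{E\subseteq\{1,\dots,d\}}l^{2|E|-d}\int_{\mathbb T^d}|\partial_E\tilde w^*|^2\le Cm^d\|w^*\|^2\le Cm^dv .$$
Here $\partial_E$ differentiates once in each coordinate of $E$.

Call a cube *active* if $|\tilde w^*|>1/2$ somewhere on it. There are at most $Cm^dv$ active cubes. By (11), the remaining cubes have total $\mu$-mass at most $4v$.

Choose a point $\theta$ in each active cube, and let $U$ be the sum of the spaces $U_\theta$ from Lemma 5. Let $(p_i)$ be an orthonormal basis of $U^\perp$. The sum $\sum_i|\tilde p_i|^2$ is at most $|W|$ everywhere, and at most $|W|^2e^{-2J}$ on active cubes. The matrix $K(K+I)^{-1}$ is dominated by both $I$ and $K$, so
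$$\operatorname{tr}K(K+I)^{-1}\le\dim U+\int\sum_i|\tilde p_i|^2d\mu\le CL^dm^dv+4|W|v+\kappa|W|^2e^{-2J}.$$
The last term is at most $v$ by (11). ∎

*Proof of Theorem 1.* Take $z=f$ and $\lambda=\tau=1+3\alpha$, so that $v_\lambda\le\tau v$. Write $A=A^f$ and
$$\Sigma=A+\tau I,\qquad\Psi=A\Sigma^{-1},\qquad X=\Sigma^{-1/2}(\hat K-A)\Sigma^{-1/2}.$$
Steps 1 and 2 take place on $\mathcal G$.

**Step 1: the size of $X$.** By Lemma 8, $S\succeq(1-\alpha)I$, and therefore $0\preceq\hat K+\tau I-S\preceq4\alpha I$. The decomposition
$$\hat K-A=(\hat K+\tau I-S)+(S-A-I)-3\alpha I$$
then gives $\|X\|\le4\alpha$.

The rank of $\hat K$ is the number of eigenvalues of $S$ above $1+3\alpha$. By Lemma 8, this is at most the number of eigenvalues of $A$ above $\alpha$. Each of those contributes at least $\alpha/2$ to $\operatorname{tr}\Psi$. So $\operatorname{rank}\hat K\le2\operatorname{tr}\Psi/\alpha$.

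Now $X=\Sigma^{-1/2}\hat K\Sigma^{-1/2}-\Psi$. It has at most $\operatorname{rank}\hat K$ positive eigenvalues, and the absolute values of its negative eigenvalues sum to at most $\operatorname{tr}\Psi$. Hence
$$\|X\|_F^2\le16\alpha^2\operatorname{rank}\hat K+4\alpha\operatorname{tr}\Psi\le36\,\alpha\operatorname{tr}\Psi . \tag{13}$$

**Step 2: the excess training error.** Let $r^\circ=r(w^\circ)$ and $u=r^\circ-r(\hat w)$. Then $F(\hat w)-V=\Sigma[u]$. Subtracting the optimality conditions for $\hat w$ and $w^\circ$, both in the direction $\hat w-w^\circ$, gives
$$u^\top(\hat K-A)r^\circ=(\hat K+\tau I)[u]\ge(1-4\alpha)\Sigma[u]\ge\tfrac12\Sigma[u].$$
By Cauchy–Schwarz, $\Sigma[u]\le4\|X\Sigma^{1/2}r^\circ\|^2$. Next write
$$\Sigma^{1/2}r^\circ=\sqrt\tau\,\delta_j+x,\qquad x=(\Sigma^{1/2}-\sqrt\tau I)r^\circ+\sqrt\tau\,(r^\circ-\delta_j).$$
Since $(\Sigma^{1/2}-\sqrt\tau I)^2\preceq A$, we have $\|x\|^2\le2A[r^\circ]+2\tau\|w^\circ\|^2=2V$. Therefore
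$$F(\hat w)-V\le8\tau\|X\delta_j\|^2+256\,\alpha^2V . \tag{14}$$

**Step 3: averaging over $j$.** The probability vector $g/\|g\|_1$ has entries at most $(J/m)^d$ and squared norm at least $1/|B_m|$. Hence $\max_j\nu_j\le(3J^2/m)^d$. The matrix $X$ does not depend on $j$, so on $\mathcal G$, (13) gives
$$\sum_j\nu_j\|X\delta_j\|^2\le CL^{2d}m^{-d}\,\alpha\operatorname{tr}\Psi .$$
We have $\mathbb EA=K$, and the map $A\mapsto\operatorname{tr}A(A+\tau I)^{-1}$ is concave. Jensen's inequality and Lemma 10 give $\mathbb E\operatorname{tr}\Psi\le CL^dm^dv$. Substituting in (14) and using $\mathbb EV\le\tau v$,
$$\mathbb E\,1_{\mathcal G}\big(F(\hat w)-V\big)\le CL^{3d}\alpha v .$$

**Step 4: conclusion.** By (10) and $\tau\ge1$, the risk is at most $\mathbb E\ell_0(\hat w)$. Lemma 9 and (12) bound this by
$$v\Big(\sqrt{1+3\alpha}+\frac{CmL^{2d+4}}n+C\sqrt{L^{4d+2}\alpha}\Big)^2+\frac{Cv}n .$$
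Finally, $\sqrt{L^{4d+2}\alpha}=c_0^{1/2}(mL^{9d+6}/n)^{1/4}$. The bound is at most $(1+\varepsilon)v$ when $C_0$ is large. ∎

## F. Proof of the Lower Bound

This appendix proves Theorem 4 by a two-point argument.

*Proof.* Take $\sigma=1$. Let $y$ be the stationary Gaussian AR(1) process with coefficient $\phi\in(0,1)$ and innovation variance $4$. Its spectral density $4/|1-\phi e^{i\omega}|^2$ is at least $1$, so $y$ has the law of $f+\xi$ for a stationary GP $f$. We compare
$$\phi_0=1-\frac1{2m},\qquad\phi_1=\phi_0-\delta,\qquad\delta=\frac1{100\sqrt{nm}} .$$
In both cases $\operatorname{Var}y_0=4/(1-\phi^2)\in[3m,8m]$, so (1) holds with $\kappa=8m$.

By the Markov property, the conditional mean of both $y_0$ and $f_0$ given the data is $\phi^my_{-m}$. For either target, the excess error of a predictor $T$ is therefore $\mathbb E(T-\phi^my_{-m})^2$. By Bernoulli's inequality,
$$\phi_0^m-\phi_1^m\ge m\delta\phi_1^{m-1}\ge0.49\,m\delta .$$

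Let $P_0,P_1$ be the two laws of the data. The ratio of their stationary variances lies in $[1,1.04]$, so the first observation contributes at most $4\cdot10^{-4}$ to $\mathrm{KL}(P_0\|P_1)$. The transitions contribute at most $n\delta^2(8m)/8=10^{-4}$. By Pinsker's inequality, the total variation distance is below $1/10$.

Also $P_0(y_{-m}^2\ge m)\ge1/2$. The sum of the two excess errors is thus at least
$$\tfrac12(\phi_0^m-\phi_1^m)^2\int y_{-m}^2\,\min(dP_0,dP_1)\ge\tfrac12(0.49\,m\delta)^2\cdot0.4\,m .$$
The right side is a positive absolute constant times $m^2/n$. Both conditional variances in the theorem are at most $8m$, which proves the claim. ∎

## G. Proof for Example 1

This appendix constructs a process that reveals only one of its $h$ unknown signs every $4h$ steps.

*Proof.* Let $\phi_i(t)=h^{-1/2}\operatorname{cas}(2\pi it/h)$, for $0\le i,t<h$. These vectors form an orthonormal basis of $\mathbb R^h$. Fix $s\in\{\pm1\}^h$.

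Cut $\mathbb Z$ into blocks of length $4h$ with a uniformly random offset. In each block, independently draw a uniform index $i$ and a uniform sign $\zeta$, and set $f$ on the block to
$$\zeta\sqrt h\,(\phi_i,\ 0,\ s_i\phi_i,\ 0),$$
where each of the four parts has length $h$. Then $f$ is centered and strictly stationary, with $|f|\le\sqrt2$ and variance $1/2$. Define the *gain* of a predictor to be $1/2$ minus its mean squared error. We average over uniform $s$.

**The best linear predictor.** Different blocks are uncorrelated, and each block has covariance of norm $2$. So the covariance of the noisy context has norm at most $3$. The gain of the best linear predictor is therefore at least $\frac13\sum_{|u|<h}k(2h+u)^2$, where
$$k(2h+u)=\frac1{4h}\sum_is_ia_i(u),\qquad a_i(u)=\sum_t\phi_i(t)\phi_i(t+u),$$
and $\phi_i$ is extended by zero.

The Fourier transform of $a_i$ is $|\tilde\phi_i|^2$, which is at least $h/2$ at the frequency of $\phi_i$. By Cauchy–Schwarz, $\|a_i\|^2\ge h/8$. The average gain is thus at least
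$$\frac13\cdot\frac1{16h^2}\cdot h\cdot\frac h8=\frac1{384}.$$

**Any learner.** Condition on the offset. If the origin lies in a zero part of its block, then $f_0=0$. If it lies in the first part, the block begins after time $-h$. Its sign $\zeta$ is then independent of the data, and $f_0$ has conditional mean zero.

If the origin lies in the third part, that part begins after time $-h$. Reveal all block indices and signs $\zeta$, the noise, and $s_i$ for the indices of the earlier blocks that meet the data. This determines the data. There are at most $n/(4h)+1$ such blocks. The conditional mean of $f_0$ is zero unless the current index is one of theirs, which has probability at most $n/(4h^2)+1/h$.

The average gain of any learner is therefore at most $2\big(n/(4h^2)+1/h\big)\le10^{-3}$. Since $1/384-10^{-3}>10^{-3}$, some $s$ gives the claimed gap. ∎
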